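# The Reach of Asynchronous Neural Networks under Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous message passing (AMP) was proposed as a way to carry information across a graph with few messages. We determine how far it gets on two tasks when messages have $b$ bits, nodes have neither clocks nor identifiers, and delays are independent and uniform on a fixed interval. The first task is majority on connected graphs of bounded degree. The second is shortest-path parity on such graphs with a bounded number of edges outside a spanning tree. We prove that (i) for $b$ above a constant, an average of $\Theta(\log(2+(\log n)/b))$ broadcasts per node is necessary and sufficient to succeed with probability $0.9$ on graphs with up to $n$ nodes. The reach of AMP is thus doubly exponential in its message budget. We also prove that (ii) for a fixed message size and a fixed budget per node, the worst-case accuracy on shortest-path parity falls to chance level as $n$ grows, however small the fixed jitter is.

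## 1 Introduction

In a graph neural network (GNN) with $t$ layers, every node speaks $t$ times and learns nothing about nodes more than $t$ hops away. Faber and Wattenhofer [8, 9] proposed asynchronous message passing (AMP) partly to escape this limit. One node starts the computation, and afterwards a node acts only when a message arrives. Their main evidence for long-range propagation comes from predicting the parity of each node's distance to the start node. Their best model is trained on 10 nodes and has accuracy $0.99$ on 2500 nodes.

These experiments use constant delays, while the universality theorem of [8] uses random delays. The difference matters. With constant delays, the first message of a flood reaches each node along a shortest path, so the schedule itself measures distances. We ask how much long-range power remains when the timing is uncertain.

We give AMP messages of $b$ bits and a budget of $t$ broadcasts per node on average. Its *reach* is the largest graph size up to which it can solve the task. Table 1 shows the answer.

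| Model | Reach |
|---|---|
| Synchronous GNN with $t$ layers | $O(t)$ |
| AMP, adversarial delays | at most $2^{O(bt)}$ |
| **AMP, independent uniform delays** | $2^{\,b\cdot 2^{\Theta(t)}}$ |
| AMP, constant delays | unbounded |

*Table 1: Reach for shortest-path parity on connected graphs with maximum degree 3 and at most one cycle, for $b$ and $t$ above a constant. The third row is our main result. The others follow from standard arguments.*

Our results are as follows.

- We show that random delays can serve as a clock. For each sufficiently large $b$, one finite-state AMP solves majority on connected bounded-degree graphs of every size $n$, with probability $0.9$ and $O(\log(2+(\log n)/b))$ broadcasts per node. The same holds for shortest-path parity if the graph is a tree plus a bounded number of edges (Theorem 4.5).
- We prove a matching lower bound, which allows arbitrary node states and a different network for every $n$ (Theorems 4.7 and 4.8). For constant $b$, shortest-path parity on these graphs therefore costs $\Theta(n\log\log n)$ broadcasts. This lies strictly between $O(n)$ for constant delays and $\Omega(n\log n)$ for adversarial delays.
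- We show that unlimited extrapolation on this task does not survive jitter. Fix $b$, $t$ and any positive amount of uniform jitter. Then the worst-case accuracy within the budget is at most $1/2+o(1)$, already on graphs with one cycle (Theorem 4.7).

## 2 Related Work

**Long-range propagation.** Underreaching [7] and oversquashing [1] are the usual obstacles to long-range tasks. Loukas [14] derives depth–width lower bounds for synchronous GNNs from distributed computing. Rosenbluth and Grohe [18] show that recurrent GNNs with random initialization can run any graph algorithm on connected graphs, with polynomial overhead and growing precision. Neither this result nor the universality theorem of [8] determines what a near-linear number of short messages can do.

**Adversarial delays.** Synchronizers [4] run synchronous algorithms under arbitrary delays, and polylogarithmic overhead is possible [5, 12]. Closest to our lower bound is a theorem of Mansour and Zaks [15]: on an asynchronous ring with a leader, every non-regular language needs $\Omega(n\log n)$ bits. Such bounds use crossing sequences, which go back to Hennie [13]. Under random delays a crossing sequence also contains real arrival times, and our upper bound shows that these cannot be ignored. Freivalds [11] obtains running time $n\log\log n$ on probabilistic one-tape machines for a different reason, namely by testing equality with fingerprints.

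**Timing as information.** Time can replace messages in synchronous rings [10] and in networks with approximate local clocks [6, 19]. Anantharam and Verdú [3] study the capacity of timing channels with random delays. Amir et al. [2] let agents in population protocols communicate through the timing of internal counters. We use the same basic idea. In AMP, however, a node can measure time only by exchanging messages, so waiting is charged to the budget. How much does such a clock help?

## 3 The Model and the Tasks

**Networks.** The input is a connected graph $(V,E)$ with a start node $s$. A node's initial state depends on its feature and, as in [8], on its degree. An AMP with $b$-bit messages has at most $2^b$ message symbols and a deterministic update function. This function maps a state and a received symbol to a new state and at most one symbol to broadcast. A broadcast sends one *copy* to each neighbor. The receiver sees only the symbol, and learns neither the sender nor the time.

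At time $0$, node $s$ receives a special initial message. The run ends when no copy is in flight, and outputs are read from the final states. All logarithms have base 2.

**Delays.** *Random delays* are independent for all copies and uniform on $[a,a+1]$, where $a\ge0$. The case $a=0$ is the example in [8]. Large $a$ describes nearly constant delays, with relative jitter $1/(a+1)$. Under *adversarial delays*, an AMP must work for every choice of positive delays.

**Budget.** A run is *within budget $t$* if it ends after at most $t|V|$ broadcasts. Individual nodes may speak more than $t$ times. We require the run to end by itself, since an external cutoff after exactly $t|V|$ broadcasts would supply a global counter.

**Tasks.** In *Parity*, each node $v$ outputs $\operatorname{dist}(s,v)\bmod2$. The *accuracy* of a run is the fraction of correct nodes, and it is zero if the run exceeds the budget. In *Majority*, nodes are red or blue, and $s$ outputs whether blue nodes outnumber red ones. A run *succeeds* if it is within budget and all required outputs are correct.

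## 4 Reach of AMP

### 4.1 AMP with constant or adversarial delays

We first record the two baselines. The second follows the cut-and-paste method of [13, 15].

**Proposition 4.1.** *With constant delays, an AMP with one-bit messages solves Parity on all connected graphs within budget 1. With adversarial delays, solving Parity on all cycles with at most $n$ nodes within budget $t\ge1$ requires $bt=\Omega(\log n)$.*

*Proof.* For constant delays, $s$ broadcasts $0$. Every other node negates the first bit it receives, outputs it, and broadcasts it once.

For adversarial delays, let $m=\lfloor n/4\rfloor$, and join $s$ to a node $o$ by two arcs with $2m-1$ and $2m$ edges. Deliver copies one at a time in the order of sending. At least $m$ edges of the even arc carry $O(t)$ copies each. Let $e$ be the last of them. For each other such edge $i$, record the parity of its position and the interleaved sequence of sends and arrivals on $i$ and $e$, with directions and symbols. There are $2^{O(bt)}$ possible records.

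Suppose that two edges $i<i'$ have the same record. Delete the nodes between them and identify the two edges. The part between $i'$ and $e$ and the remaining part of the cycle agree on the order of all steps at their boundary. Their step sequences therefore merge into a run on the shorter cycle. Node $o$ gives the same output, although its distance has changed from odd to even. Hence $m-1\le2^{O(bt)}$. ∎

### 4.2 AMP with random delays can count

Fix a degree bound $\Delta$. Constants in this subsection may depend on $\Delta$, and $b$ is at least a sufficiently large constant. Write $n=|V|$ and
$$t^*=\log\bigl(2+(\log n)/b\bigr).$$
We begin by giving nodes a way to address their neighbors.

**Lemma 4.2.** *Under random delays, a finite-state AMP almost surely computes a spanning tree rooted at $s$ and names from $\{0,\dots,\Delta^2\}$ such that nodes at distance one or two have different names. Each node learns the names of its neighbors, its parent and its children, and $s$ detects completion. The expected number of broadcasts is $O(n)$.*

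The proof is in Appendix A. We now use the standard simulation of a tape on a tree. A tour around the tree makes $N=2n-1$ visits, and each visit is a tape cell. A second tour is appended as scratch space. Each node stores $O(\Delta)$ cells of $O(b)$ bits, divided into constantly many tracks.

A *head* is a token with a finite control and a word of $w=\lfloor b/3\rfloor$ bits. It moves to an adjacent cell by a broadcast that names the target node and cell. The other neighbors ignore this broadcast. We use at most two heads. Both fit into one message, so one broadcast suffices when they leave a node together.

Each move uses a freshly drawn delay. The successive moves of one head thus take independent uniform times. We will not need independence between the heads.

A head *ticks* by incrementing a binary counter stored next to its home cell, one bit per cell, and returning home. An increment with $c$ carries takes $2(c+1)$ moves and changes the number of ones by $1-c$. On a counter with $\kappa+1$ bits, any $y$ consecutive ticks therefore take
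$$4y\pm2(\kappa+1)\text{ moves}.\tag{1}$$

**Lemma 4.3.** *Let $L=2^\kappa$, where $\kappa$ is a sufficiently large multiple of 8. Suppose two cells at distance $d\le L$ each have their own marked workspace of $\Theta(\kappa)$ cells. An integer $0\le x<L^{1/8}$ can be transferred between them in $O(L)$ moves, except with probability $24Le^{-\sqrt L/300}$.*

*Proof.* Let $G=L^{3/4}$. Set the sender's counter to $L-(x+1)G$ and the receiver's counter to zero. Two heads leave the sender together.

- Head A walks to the receiver, and then ticks until it finds a flag at home.
- Head B ticks until the sender's counter reaches $L$. It then walks to the receiver, sets the flag, and disappears.

By Hoeffding's inequality, except with the stated probability, the first $j$ moves of each head take time $(a+\frac12)j\pm G/10$ for all $j\le6L$. When B arrives, the numbers of moves of the two heads then differ by at most $2G/5+1$. Both have spent $d$ moves walking. By (1), A stops at a count $y$ with
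$$|y-(x+1)G|\le G/10+O(\kappa)<G/2.$$
Rounding $y/G$ recovers $x+1$. The arithmetic takes $\operatorname{poly}(\kappa)=O(L)$ moves. ∎

Thus $\Theta(\log L)$ bits travel a distance $L$ at constant cost per cell. This lets us square the length of the counted segments in each pass over the tape.

**Lemma 4.4.** *Suppose some of the first $N$ cells are flagged. Each of the following can be done in $O(nt^*)$ moves, except with probability $2^{1-w}$:*

1. *write the number of flagged cells in binary at cell $N$;*
2. *given a number $j$ at cell $N$, find the $j$-th flagged cell from the right.*

*Proof.* A head first tries to count all $N$ cells in its word. If $N<2^w$, both tasks take $O(n)$ moves and no error occurs. Otherwise $n\ge2^{w-1}$, so $n$ is large and $b=O(\log n)$. It then suffices to bound the failure probability by $1/n$.

*Estimating the size.* One head walks from cell 1 to cell $N$ and back while the other ticks from zero. By (1) and Hoeffding's inequality, the final count $y$ lies in $[N/4,N]$ except with probability $e^{-\Omega(n)}$. Compute the least power of two $\kappa_0\ge w+8\log\log y$, and put $L_0=2^{\kappa_0}$.

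*First level.* A head drags a register of $O(\kappa_0)$ bits along the tape, packed into $O(\kappa_0/w)$ cells. The register counts cells and flags. At every $L_0$-th cell, and at cell $N$, the head creates a *station* and resets the register. The station's workspace stores the number of flags in the segment just passed. The last station uses separate tracks, since its segment may be short. This pass takes
$$O(N\kappa_0/w)=O\bigl(n(1+(\log\log n)/b)\bigr)=O(nt^*)$$
moves, where we used $\log\log n\le\log b+t^*$.

*Higher levels.* Suppose the stations have spacing $L=2^\kappa<N$. Pass a register from station to station, counting stations and adding their totals. Keep every $L$-th station and the last one. At each kept station, store the sum, double the workspace and reset the register. Erase the other stations.

The register has $O(\kappa)$ bits, so each transfer needs $O(1)$ applications of Lemma 4.3. The pass costs $O(N)$ moves and leaves stations with spacing $L^2$. Since $\kappa_0\ge w$, only one station remains after $O(t^*)$ passes. This solves the first task.

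*Selection.* If $N\le L_0$, drag $j$ to the left and decrement it at each flag. Otherwise build the last level that has more than one station. Pass $j$ leftwards along these stations, subtracting their totals, until the segment containing the target is found. Recurse in this segment with the same $\kappa_0$. After the first step, the bound on the segment length drops to its square root each time. The lengths sum to $O(N)$, so the cost is $O(nt^*)$.

Altogether we apply Lemma 4.3 $O(n)$ times, always with $L\ge(\log y)^8$. A union bound gives failure probability at most $1/n$. ∎

**Theorem 4.5.** *For all $\Delta$ and $k$ there is a $b_0$ with the following property. For each $b\ge b_0$ and each task below, one AMP with $b$-bit messages and $O(b)$-bit states succeeds within budget $O(t^*)$ with probability at least $0.9$, under random delays and for every graph size:*

1. *Majority on connected graphs of maximum degree at most $\Delta$;*
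2. *Parity on such graphs with at most $|V|-1+k$ edges.*

*The constants depend only on $\Delta$ and $k$.*

*Proof.* Run Lemma 4.2. By Markov's inequality, it uses $O(n)$ broadcasts with probability at least $0.95$. For Majority, count the first visits to blue nodes and to red nodes, and compare.

For Parity, at most $k$ edges lie outside the tree. The *core* is the union of the tree paths from $s$ to their endpoints. Its *junctions* are $s$, these endpoints, and the core nodes with at least two core children. The core splits into $O(k)$ descending paths between junctions. In constantly many tours, a head marks and numbers the paths and junctions. It records their incidences and the non-tree edges in its finite control.

Lemma 4.4 gives the length of each path. Arithmetic on these $O(k)$ numbers gives the distance of every junction from $s$. For each path, it also gives the number of inner nodes that are strictly closer to $s$ through the lower end. First visits to the nodes of a descending path appear on the tape in order, so selection finds the last of these nodes.

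The head stores the parities of the junctions and labels each path by walking inwards from both ends. Every node outside the core is joined to its parent by a bridge, and takes the opposite parity. We made $O(k+1)$ calls to Lemma 4.4. For large $b_0$, they all succeed with probability at least $0.95$. ∎

The update function in Theorem 4.5 is a finite table, so a fixed ReLU network can represent it exactly.

### 4.3 AMP with random delays cannot count further

Let $H$ be a graph that contains the start node and has two distinguished nodes. Form $H_m$ by joining these two nodes with a new path of $2m$ edges, whose inner nodes all have the same feature. Given an integer $n$, put
$$R=\lfloor n^{1/4}\rfloor,\qquad I^-=\{n-R,\dots,n-1\},\qquad I^+=\{n,\dots,n+R-1\}.$$
Let $P^\pm$ be the law of a run on $H_m$ under random delays, with $m$ uniform in $I^\pm$. A run is *cheap* if it ends and sends at most $tn$ copies along the new path.

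**Lemma 4.6.** *There is an absolute constant $C$ with the following property. Let $b,t\ge1$, $0<\varepsilon<1$, and*
$$\log n\ge\bigl(b+\log(a+1)\bigr)2^{Ct/\varepsilon}.$$
*Consider any AMP with $b$-bit messages and an arbitrary state set. Let $\mathcal E$ be the event that the run ends and the final states in $H$ satisfy a given condition. Then*
$$P^+(\mathcal E\text{ and cheap})\le P^-(\mathcal E)+\varepsilon.$$

Appendix B contains the proof. The idea is that a typical edge sees only $O(t)$ time gaps between its messages, while there are about $\log((\log n)/b)$ relevant time scales. Some scale is therefore almost unused. At that scale, we can remove or insert short pieces of the path and absorb the change of timing in nearby delays. Many such places together hide the length of the path from $H$.

**Theorem 4.7.** *There is an absolute constant $C'$ with the following property. Let $b,t\ge1$, $0<\varepsilon<1$, and $\log n\ge(b+\log(a+1))2^{C't/\varepsilon^2}$. For every AMP with $b$-bit messages, random delays and budget $t$:*

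1. *its expected accuracy for Parity is at most $\frac12+\varepsilon$ on some connected graph with at most $n$ nodes, maximum degree 3 and one cycle;*
2. *its success probability for Majority is at most $\frac12+\varepsilon$ on some path with at most $n$ nodes.*

*Proof.* Let $n_0=\lfloor\varepsilon n/40\rfloor$. For Parity, let $H$ consist of a path with $2n_0-1$ edges from $s$ to a node $o$, and a tail of $\lceil12n_0/\varepsilon\rceil$ further nodes attached to $o$. The new path also joins $s$ to $o$.

For $m\le2n_0$, the graph $H_m$ has at most $19n_0/\varepsilon\le n$ nodes. A run within budget sends at most $38tn_0/\varepsilon$ copies along the new path. For large $C'$, Lemma 4.6 applies with $n_0$ and $38t/\varepsilon$ in place of $n$ and $t$.

The distance from $s$ to $o$ is even for $m<n_0$ and odd for $m\ge n_0$. So the correct output of each tail node differs between $I^-$ and $I^+$. Let $\mathcal E$ say that a given tail node ends with the output that is correct on $I^+$. The lemma gives
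$$P^+(\text{correct and cheap})+P^-(\text{correct and cheap})\le1+\varepsilon.$$
The cycle contains at most an $\varepsilon/2$ fraction of the nodes. The expected accuracy, averaged over $m\in I^-\cup I^+$, is therefore at most $\frac12+\varepsilon$.

For Majority, let $H$ consist of a blue node $s$ with a tail of $2n_0$ red nodes, and an isolated blue node $o$. Join $s$ to $o$ by the new path and color it blue. Blue has the majority exactly when $m\ge n_0$, and the same argument applies to the output of $s$. ∎

Together, the two bounds determine the optimal budget.

**Theorem 4.8.** *Fix $\Delta\ge3$, $k\ge1$ and $a\ge0$, and let $b\ge b_0$ and $n\ge4$. For either task of Theorem 4.5, the least budget with which an AMP with $b$-bit messages and random delays succeeds with probability at least $0.9$ on every instance with at most $n$ nodes is*
$$\Theta\!\left(\log\Bigl(2+\frac{\log n}{b}\Bigr)\right).$$

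*Proof.* Theorem 4.5 gives the upper bound. Theorem 4.7 with $\varepsilon=1/4$ gives the lower bound once $(\log n)/b$ exceeds a constant. In the remaining range, budget $1/4$ is necessary because both tasks require a broadcast on some path with at most four nodes. ∎

## 5 Conclusion and Impact Statement

We determined the message budget that AMP needs for two long-range tasks under independent uniform delays. A constant number of additional broadcasts per node squares the reach, and no network achieves more than doubly exponential growth. The lower bound for Parity carries over to all bounded-degree graphs. Our upper bound for Parity needs a bounded number of non-tree edges, and removing this restriction remains open.

**Impact Statement.** In [8], constant delays are treated as the less expressive variant and are chosen because they are easier to train. On shortest-path parity with a fixed budget, they provide power that random delays cannot match. Long-range benchmarks should therefore state the delay model and also test with jitter. Our results concern what a network can represent in the worst case. Their constants are large, and they do not predict the accuracy of trained models at the sizes tested in [8].

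## A Proof for Lemma 4.2

A token performs a depth-first search from $s$. A node names itself when it first gets the token. While it has unnamed neighbors, it chooses one as a child and hands over the token. When none is left, it returns the token to its parent, addressed by name.

**Choosing a name.** The token holder $v$ picks a name $c$ for which it has heard neither `claim`$(c)$ nor `hello`$(c)$, and broadcasts `claim`$(c)$. All nodes follow Table 2. Node $v$ proceeds after $\deg(v)$ copies of `done`$(c)$.

| Condition at node $u$ | Broadcast |
|---|---|
| $u$ now has, for the first time, both `claim`$(c)$ and $\deg(u)$ copies of `ack`$(c)$ in total | `done`$(c)$ |
| $u$ receives `claim`$(c)$ | `hello`$(c)$ |
| $u$ receives its first `hello`$(c)$ | `ack`$(c)$ |

*Table 2: Reactions used for naming. Only the first applicable row is executed.*

We show by induction that, when $v$ proceeds, every node at distance one or two from $v$ has heard `claim`$(c)$ or `hello`$(c)$. By the statement for earlier nodes, none of them within distance two of $v$ is named $c$. The neighbors of $v$ therefore receive `claim`$(c)$ only from $v$. Each sends `done`$(c)$ once, after all its own neighbors have acknowledged $c$. This proves the statement.

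Every required acknowledgment is eventually sent, so $v$ does proceed. A node hears only names claimed within distance two, so $\Delta^2+1$ names suffice.

**Choosing a child.** From its degree and the claims it has heard, $v$ knows how many neighbors are unnamed. These neighbors are the *participants*, and initially all are candidates. Every message of the election carries the name of $v$ and the number of the child being chosen. Nodes keep separate states for these finitely many tags. No other node within distance two of $v$ ever has its name, so late copies cannot affect another election.

While at least two candidates remain, the following round is played.

1. Node $v$ broadcasts `ping`, and every participant answers `pong`.
2. Node $v$ answers the first `pong` by broadcasting $0$ and the second by broadcasting $1$.
3. After receiving both bits, a candidate reports which came first. Other participants report that they are out.
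4. Node $v$ waits for all pongs and reports. If both bits were reported, its next message eliminates the candidates that reported $1$.

When one candidate remains, the next message of $v$ hands it the token. Every reaction makes at most one broadcast.

With probability at least $4^{-4}$, the ping and pong delays of two fixed participants are all at most $a+\frac14$. The two bits are then sent at most $\frac12$ apart. Given such sending times, each candidate independently sees $0$ first with probability at least $\frac12$, and $1$ first with probability at least $\frac18$. A round thus eliminates a candidate with probability at least $2^{-12}$, whatever happened before.

Each of the $n$ namings and $n-1$ elections costs $O(1)$ broadcasts in expectation. The search is complete when $s$ holds the token and has no unnamed neighbor. ∎

## B Proof for Lemma 4.6

We may assume that $t$ is an integer. Put
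$$T=100t,\qquad Q=32000\,t/\varepsilon,\qquad D=(a+1)Q,\qquad J=\lceil10^6t/\varepsilon\rceil.$$
Rescale time so that delays are uniform on $(aQ,D)$. For a large absolute constant $C_0$, let
$$\lambda_0=\bigl\lceil C_0(t/\varepsilon)^2(b+\log(a+1))\bigr\rceil,\qquad W_j=2^{2^j\lambda_0}\quad(1\le j\le J).$$
Below, $W$ is one of the $W_j$. By the choice of $C_0$, the number $W^{1/100}$ exceeds $D$, $1/\varepsilon$, $(T+1)^2(2T)!\,2^{(b+2)T}$, and any absolute constant we need. For large $C$, we also have $W\le n^{1/100}$.

### B.1 Runs as volumes

An *event* is the arrival of a message. The *history* of a node lists its events in order. Each entry gives the time, the incoming edge, the symbol, and the serial number of the neighbor's broadcast. On the new path, the incoming edge is recorded as left or right. A history determines what the node broadcasts.

Apart from the initial event, finite histories form a run exactly when two local conditions hold:

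- times increase along each history;
- over each edge, the copies received at one end are exactly those broadcast at the other, each once and with a delay in $(aQ,D)$.

Indeed, every other event then has an earlier parent event, and so descends from the initial one. We ignore ties, which have probability zero.

For fixed discrete data, the map from delays to event times is triangular with determinant one. The probability of a set of finite runs therefore equals its *weight*: the Lebesgue measure of its event times, with a factor $1/Q$ per coordinate, summed over the discrete data. We use the same weight for the histories of any subset of the nodes. The sets of histories that we cut and glue below are countable unions of polyhedra, and hence measurable.

### B.2 Most edges are good

Number the edges of the new path from left to right. A copy is *safe* if its delay is more than 2 away from both $aQ$ and $D$. An edge is safe if all its copies are.

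The *stamps* of a copy are the integer parts of its sending and arrival times. Sort all stamps on an edge, and call the consecutive differences *gaps*. Cutting at gaps larger than $W^4$ splits the stamps into *bursts*. The first stamp of a burst is its *anchor*. Both stamps of a copy lie in the same burst.

The *pattern* of the edge lists, for each copy, its direction, serial number, symbol and burst number, and the distances of its two stamps from the anchor. A node *fits* a pattern on one side, with given integer anchors, if its own sends and arrivals on that side are as listed. Two delays with the same stamp difference differ by less than 2. This gives the following rule.

> **Gluing rule.** If two nodes fit the pattern of a safe edge from opposite sides, with the same anchors, then joining them satisfies the edge condition of Section B.1.

The *window* of edge $i$ consists of the edges $i,\dots,i+2W$. Fix a vector $\xi\in\{0,1\}^W$ and an even $\ell$ with $2\le\ell\le W^{1/10}$. Edge $i$ is *$\ell$-good* if its window lies on the path and conditions (G1)–(G3) hold.

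**(G1)** Edge $i$ is safe and has $K\le T$ bursts. Their anchors $\tau_1<\dots<\tau_K$ are more than $W^5$ apart. Every copy in the window is sent and received within $W^3$ of one of these anchors.

We call the copies and events near $\tau_h$ *episode $h$*.

**(G2)** Edge $i+\ell$ has the same pattern as edge $i$, with anchors $\tau_h+\delta_h$, where $|\delta_h|\le W^{1/4}$.

The *buffer* consists of the $W$ nodes following edge $i+\ell$. Buffer edge $e$ is the edge to the right of the $e$-th buffer node. If episode $h$ uses this edge, take its first copy there, ordered by direction and serial number. The *bit* $(e,h)$ is the difference of that copy's stamps plus $\xi_e$, modulo 2.

To *flip* the bit, move all episode-$h$ events of the first $e$ buffer nodes by $-1$ if the bit is 0, and by $+1$ if it is 1. The bit is *free* if all delays on buffer edge $e$ remain in $(aQ,D)$. A flip changes no other bit and no delay on another buffer edge, and a second flip undoes it. Flipping free bits therefore preserves the set of free bits.

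**(G3)** Every episode has at least $W/8$ free zeros and at least $W/8$ free ones.

An edge is *good* if it is $\ell$-good for some $\ell$.

**Lemma B.1.** *There are $W\in\{W_1,\dots,W_J\}$ and $\xi$ such that*
$$P^+(\text{the run is cheap and more than }n/10\text{ path edges are not good})\le3\varepsilon/8.$$

*Proof.* Choose $j$ and then $\xi$ uniformly, independently of the run. It suffices to prove the bound on average over these choices. The path has at most $4n$ edges.

*Safety.* Each new copy is unsafe with probability $4/Q$. By Markov's inequality, except with probability $\varepsilon/8$, at most $n/1000$ of the first $tn$ copies on the path are unsafe. Fix a cheap run with this property. Discard the unsafe edges, and the edges whose window has more than $W/2$ unsafe edges. This discards at most $n/100$ edges.

*An unused scale.* Call an edge *simple* if it has at most $T$ copies and its gaps satisfy
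$$\prod_{g\le W^5}(2+g)\le W^{1/50}.\tag{2}$$
At most $n/100$ edges have more than $T$ copies. Since $\log W_j$ doubles with $j$, every gap $g$ satisfies
$$\sum_{j:\,g\le W_j^5}\frac{\log(2+g)}{\log W_j}\le12.$$
There are at most $2tn$ gaps. Thus at most $1200tn$ pairs of an edge and a scale violate (2). Except with probability $120000t/J\le\varepsilon/8$ over $j$, at most $n/100$ edges violate (2) at the chosen scale. Discard all edges that are not simple. On a simple edge, bursts span at most $W^{1/50}$, and anchors are more than $W^5$ apart.

*Repeated patterns.* In the gap sequence of a simple edge, replace gaps above $W^5$ by $\infty$. Give each sequence the mass $\prod(2+g)^{-2}$, taken over its finite entries. All sequences of a given length at most $2T$ have total mass at most $2^{2T}$. Each one that satisfies (2) has mass at least $W^{-1/25}$. Choosing also the numbers of copies in both directions, their symbols, and the order of their stamps gives at most
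$$(T+1)^2\,2^{bT}\,(2T)!\,2^{2T}\,W^{1/25}\le W^{1/20}$$
patterns of simple edges.

Divide the path into intervals of $\lfloor W^{1/10}\rfloor$ edges. In each interval, discard the last simple edge with each combination of pattern and parity of position. This discards at most $n/100$ edges. For every remaining edge $i$, fix an even $\ell\in[2,W^{1/10}]$ such that edge $i+\ell$ has the same pattern. Also discard $i$ if the edges $i,\dots,i+\lfloor W^{1/10}\rfloor$ carry more than $W^{1/5}$ copies. This affects at most $tn(W^{1/10}+1)/W^{1/5}\le n/100$ edges.

*Episodes.* Some residue class of edges modulo $W^2$ carries at most $tn/W^2$ copies. Call its edges *gates*. A copy that enters the stretch between two consecutive gates founds a *family*. The family consists of this copy and its descendants up to, but excluding, the next crossing of a gate. Every copy strictly between two gates belongs to a family. A copy and its parent lie on equal or adjacent edges, so a family covers an interval of edges starting at its gate.

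Discard $i$ in any of three cases:

- its window does not lie strictly between two consecutive gates;
- its window contains the far end of a family's interval;
- its window meets a family with more than $W^{5/2}$ copies.

These cases affect $O(n/W+W^2)$, $O(tn/W)$ and $O(tn/\sqrt W)$ edges respectively, and at most $n/100$ in total.

For a remaining $i$, every family that meets the window covers it, and in particular has a copy on edge $i$. The family lasts at most $DW^{5/2}$, so all its times are within $W^3$ of one anchor. This proves (G1). It also shows that every episode uses every edge of the window. On each such edge, the bursts are therefore exactly the episodes.

A family in episode $h$ contains a chain of copies that connects edge $i$ to edge $i+\ell$ and stays between them. This chain has at most $W^{1/5}$ copies. Hence
$$|\delta_h|\le DW^{1/5}+2W^{1/50}+2\le W^{1/4},$$
which proves (G2).

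*Balanced bits.* At least $W/2$ buffer edges are safe, and their bits are free in every episode. Nothing so far depends on $\xi$, so within one episode these bits are independent and uniform. By Hoeffding's inequality, (G3) fails at $i$ with probability at most $2Te^{-W/16}$. By Markov's inequality, except with probability $\varepsilon/8$, it fails at no more than $n/100$ remaining edges.

We have discarded at most $7n/100$ edges, outside three exceptional events of probability at most $\varepsilon/8$ each. ∎

### B.3 Good blocks can change their length

Fix $W$ and $\xi$ from Lemma B.1. For the analysis only, mark each inner path node at even distance from the left end independently with probability $q=W^{-2}$. The marked nodes divide the path into $M$ *blocks*, whose numbers of edges $L_1,\dots,L_M$ are even and sum to $2m$.

Let $\mu$ be the sum, over all $m\ge1$, of the joint laws of the marks and the run on $H_m$, restricted to finite runs. For every value of $M$,
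$$\mu(\text{there are }M\text{ blocks})\le\sum_{m\ge M}\binom{m-1}{M-1}q^{M-1}(1-q)^{m-M}=W^2.\tag{3}$$

Let $S$ consist of the histories of the nodes of $H$ and the sequence of histories of the marked nodes, without their positions. It determines $M$ and whether $\mathcal E$ holds.

The conditions of Section B.1 are local, so $\mu$ factorizes over the blocks once $S$ is fixed. A block of length $L$ contributes $(1-q)^{L/2-1}$ times the weight of its inner histories. By (3), these factors can be normalized for almost every $S$. Thus **the blocks are independent given $S$**.

Write $p_u$ for the conditional law of $L_u$. A block is *$\ell$-good* if it has more than $2W$ edges and its first edge is $\ell$-good. It is *good* if this holds for some $\ell$. Both properties depend only on the block and on $S$.

The next proof pairs two opposite perturbations so that their first-order effects cancel. This device is familiar from Pfister's proof of the Mermin–Wagner theorem [17].

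**Lemma B.2.** *For almost every $S$, every block $u$ and every $\ell$,*
$$\Pr(u\text{ is }\ell\text{-good}\mid S)\le3\sum_L\min\{p_u(L),p_u(L+\ell)\}.$$

*Proof.* Fix $L$, and let $A$ be the set of inner histories that make $u$ an $\ell$-good block of length $L$.

*Cutting.* A member of $A$ has a *type* $\sigma=(\pi,\tau)$, which consists of the pattern and the anchors of its first edge. Its *piece* $z$ consists of the histories of its first $\ell$ inner nodes. Its *frame* $y$ consists of the remaining inner histories, after all free ones have been flipped to zero. Let $Z_\sigma$ and $Y_\sigma$ be the sets of pieces and frames that arise from members of type $\sigma$.

A piece fits $\pi$ with anchors $\tau$ on its left and with anchors $\tau+\delta(z)$ on its right. A frame fits $\pi$ on its left with anchors $\tau+x(y)$. Here $x_h$ is the original $\delta_h$ plus the original number of free ones in episode $h$. Let $f_h(y)$ be the number of free bits in that episode. Given $\sigma$, the vector $\delta$ is determined by $z$, and $x$ and $f$ are determined by $y$.

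*Gluing.* Take $r\in\{0,1,2\}$, pieces $z_1,\dots,z_r\in Z_\sigma$, and a frame $y\in Y_\sigma$. Put $d=\delta(z_1)+\dots+\delta(z_r)$. Place the pieces and then the frame after the block's left boundary node. If $r=2$, translate episode $h$ of $z_2$ by $\delta_h(z_1)$, for every $h$. In the frame, flip any $x_h-d_h$ free bits of episode $h$ to one. The number of ways to do this is
$$B_y(d)=\prod_{h=1}^K\binom{f_h}{x_h-d_h}.$$

The frame now has left anchors $\tau+d$, so the gluing rule applies at every seam. Events of one episode at one node move together, and all events in the pieces and the buffer remain within $2W^3$ of their anchors. The order in every history is therefore unchanged. Delays away from the seams change only through flips of free bits, and nodes beyond the buffer do not move. We obtain a valid block of length $L+(r-1)\ell$ with the same $S$.

For fixed $r$, this construction is injective. The first edge reveals $\sigma$, the anchors identify the episodes, and positions identify the pieces and the frame. We can then read $z_1$, undo the translation of $z_2$, and read and reset the free bits. The construction also preserves weight, because it is piecewise a translation of event times.

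Its image therefore has weight
$$V_r=\sum_\sigma\int_{Y_\sigma}\int_{Z_\sigma^r}B_y\bigl(\delta(z_1)+\dots+\delta(z_r)\bigr)\,dz_1\cdots dz_r\,dy.$$
For $r=1$, the image contains $A$.

*Comparing weights.* If $x$ and $f-x$ are at least $W/10$, the second difference of $x\mapsto\ln\binom fx$ has absolute value
$$\ln\Bigl(1+\frac1x\Bigr)+\ln\Bigl(1+\frac1{f-x}\Bigr)\le\frac{20}W.$$
By (G2) and (G3), all arguments that occur here lie in this range. For the offsets $\delta,\delta'$ of any two pieces, we get
$$\left|\ln\frac{B_y(\delta)B_y(\delta')}{B_y(0)B_y(\delta+\delta')}\right|\le\frac{20}W\sum_h|\delta_h||\delta'_h|\le\frac{20T}{\sqrt W}\le\ln2.$$
Integrating over both pieces gives
$$\Bigl(\int B_y(\delta(z))\,dz\Bigr)^2\le2B_y(0)\iint B_y(\delta(z)+\delta(z'))\,dz\,dz'.$$
The Cauchy–Schwarz inequality over $(\sigma,y)$ now yields $V_1^2\le2V_0V_2$.

Let $g(L)=\Pr(A\mid S)$. The powers of $1-q$ and the normalization are the same on both sides, so
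$$g(L)^2\le2\,p_u(L-\ell)\,p_u(L+\ell).$$
Together with $g(L)\le p_u(L)$, this implies
$$g(L)\le\sqrt2\,\bigl(\min\{p_u(L),p_u(L-\ell)\}+\min\{p_u(L),p_u(L+\ell)\}\bigr).$$
Summing over $L$ proves the lemma. ∎

### B.4 The total length is hidden

Call $S$ *typical* if $|M-qn|\le n^{3/5}$. By (3), the typical $S$ have total $\mu$-mass at most $3n^{3/5}W^2$. Call $S$ *rich* if it is typical and the conditional expected number of good blocks is at least $qn/4$.

**Cheap runs are usually rich.** Fix $m\in I^+$ and a run in which at most $n/10$ path edges are not good. At least $0.8n$ markable nodes have a good edge on their right. Such a node starts a good block if it is marked and the next $W$ markable nodes are not. This has probability at least $q(1-q)^W\ge0.9q$, and any two of these events are disjoint or independent.

By Chebyshev's inequality, with probability $1-O(n^{-1/5})\ge1-\varepsilon/8$ over the marks, $S$ is typical and there are at least $qn/2$ good blocks.

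If $S$ is typical but not rich, conditional independence and Chebyshev's inequality bound the conditional probability of $qn/2$ good blocks by $4/(qn)$. These outcomes have total mass at most $12n^{-2/5}W^4\le\varepsilon R/8$. Together with Lemma B.1, we obtain
$$\mu(m\in I^+,\ \text{cheap},\ S\text{ not rich})\le5\varepsilon R/8.\tag{4}$$

**Rich histories do not separate the two intervals.** Fix a rich $S$. There are at most $W$ values of $\ell$, so by Lemma B.2 one of them satisfies
$$\nu:=\sum_u\sum_L\min\{p_u(L),p_u(L+\ell)\}\ge\frac n{12W^3}.$$

We extract a fair coin from each length, as in the Bernoulli part method [16]. For every $L$, take mass $\frac12\min\{p_u(L),p_u(L+\ell)\}$ from each of the two points $L$ and $L+\ell$. The remainder of $p_u$ is nonnegative. Sampling from these mixtures represents the total length as
$$2m=X+\ell\beta.$$
Here $\beta$ is binomial with parameters $F$ and $\frac12$ given $(X,F)$, and $F$ is a sum of independent indicators with mean $\nu$.

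The point probabilities of this binomial law are $O((F+1)^{-1/2})$, and consecutive ones differ by $O((F+1)^{-1})$. Moreover,
$$\mathbb E\frac1{F+1}=\int_0^1\mathbb E\,\theta^F\,d\theta\le\int_0^1e^{-\nu(1-\theta)}\,d\theta\le\frac1\nu.$$
Given $S$, each value of $m$ thus has probability $O(\nu^{-1/2})$. The probabilities of two values at distance $\ell/2$ differ by $O(1/\nu)$.

Move $I^-$ onto $I^+$ by at most $R$ shifts of size $\ell/2$ and one smaller shift. This gives
$$\bigl|\Pr(m\in I^+\mid S)-\Pr(m\in I^-\mid S)\bigr|=O\Bigl(\frac{R^2}\nu+\frac W{\sqrt\nu}\Bigr)=O\Bigl(\frac{W^3}{\sqrt n}\Bigr).$$
Integrate over the rich $S$ for which $\mathcal E$ holds. The total error is $O(n^{1/10}W^5)=O(n^{3/20})\le\varepsilon R/8$. With (4), we conclude that
$$R\cdot P^+(\mathcal E\text{ and cheap})\le\mu(m\in I^-,\ \mathcal E)+\tfrac34\varepsilon R\le R\bigl(P^-(\mathcal E)+\varepsilon\bigr).$$
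This proves Lemma 4.6. ∎
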